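\documentclass[aps,prx,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\begin{document}

\title{Critical growth of a common, order-preserving time delay in opinion dynamics on signed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yao and Li showed that discrete-time opinion dynamics on a signed network converge under every constant delay if each closed strongly connected component has a self-loop. We determine, for every fixed signed network, how fast the delay may grow. The delay $\tau(k)$ is common to all links and preserves the order of messages, and convergence is required from every starting time and history. A closed component containing two walks without self-loops that have the same ends, the same length and opposite signs converges to zero whenever $k-\tau(k)\to\infty$. Every other closed component with at least two nodes converges under all such delays bounded by $\lceil\kappa\log(k+2)\rceil$ if and only if $\kappa\gamma\log(1/a)\le1$. Here $a$ is the largest self-weight and $\gamma=\min\{p,H/2\}$, where $H$ is the period of the lifted link graph and $p$ is the period of the law of the self-weights met along a random walk on it. When $\gamma\le1$, we obtain a necessary and sufficient series test for more general delay bounds. For constant positive delays, the results turn the condition of Yao and Li into a necessary and sufficient one. The threshold is discontinuous in the weights: on a homogeneous trust ring of $n\ge3$ individuals, lowering one self-weight by any amount divides it by $n/2$.
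\end{abstract}

\maketitle

\section{Introduction}

In the DeGroot model \cite{DeGroot}, individuals repeatedly average the opinions of their neighbors. The Altafini model \cite{Altafini} adds mistrust by allowing negative weights. Its discrete-time version is well understood when there is no delay and all individuals have self-loops \cite{Liu}. A standard tool is the lifting of Hendrickx \cite{Hendrickx}, which replaces a signed network by an unsigned one of twice the size.

Yao and Li \cite{YaoLi} studied the model in which the opinions of all neighbors arrive with a common constant delay. Their Theorem 1 states that one self-loop in each closed strongly connected component (CSCC) guarantees convergence, however large the delay. Their Theorem 2 concerns large random networks with trust and mistrust, which converge without self-loops. The exact condition for convergence is left undetermined, and the delay cannot change with time.

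For unsigned averaging, robustness to bounded time-varying delays is classical. It holds even for link-dependent delays and switching graphs \cite{BT,Blondel,Charron,Prosk}, and it can fail for unbounded delays \cite{BT,Blondel}. The closest quantitative result known to us is that of Olshevsky, Paschalidis and Spiridonoff \cite{OPS}. They prove consensus when the intervals between communications grow at most like a small multiple of $\log k$, and they note that an example from \cite{BT} can be adapted to destroy consensus with logarithmic growth. A sharp threshold for a different, scalar averaging recursion appears in \cite{LM}. The logarithmic scale is therefore expected, but these works do not identify the critical growth for a given network.

We consider three problems for the discrete-time model of \cite{YaoLi}.
\\
(I). Which networks converge under a constant delay?
\\
(II). Which networks converge however fast the delay grows?
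\\
(III). For the remaining networks, what is the critical growth?

Throughout, the network is fixed, the delay is common to all links, and all starting times and histories are allowed. Except in Theorem \ref{th:cancel} and Corollary \ref{cor:random}, the delay is assumed to preserve the order of messages. Our contributions are as follows.
\begin{itemize}
\item We identify the CSCCs, called cancelling, that converge to zero whenever $k-\tau(k)\to\infty$ (Theorem \ref{th:cancel}). For a constant delay $\tau\ge1$, the system converges if and only if each CSCC has a self-loop or is cancelling (Corollary \ref{cor:const}).
\item Any other CSCC with at least two nodes has a largest self-weight $a$ and an explicit exponent $\gamma$. For a nondecreasing bound $B(k)$ with increments at most one and $k-B(k)\to\infty$, it converges under all delays $\tau(k)\le B(k)$ if $\sum_k a^{\gamma B(k)}/B(k)=\infty$ (Theorem \ref{th:suff}).
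\item This condition is necessary when $\gamma\le1$ (Theorem \ref{th:small}). When $\gamma>1$, it is necessary up to a power of $B(k)$ in the summand (Theorem \ref{th:large}).
\item Consequently, we obtain the exact critical constant for logarithmic delay growth on every signed network, together with the behavior at that constant (Theorem \ref{th:main}).
\end{itemize}

Section II introduces the model and the invariants. Section III proves the results, Section IV gives examples, and Section V concludes. The main notation is collected below.

\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$K$, $K_c$, $H$ & lifted component, its cyclic classes, its period\\
$P$, $D$ & link transition matrix and self-weight matrix on $K$\\
$\pi_c$ & stationary law of $P$ conditioned on $K_c$\\
$a$, $w_*$ & largest self-weight, smallest modulus of a link weight\\
$p$, $\gamma$ & period of the self-weight law, critical exponent\\
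$\varphi(t)$ & time of the neighbors' opinions used to form the opinions at time $t$\\
\hline
\end{tabular}
\end{center}

\section{Preliminaries and model formulation}

\subsection{Signed networks}

Let $W=[w_{ij}]\in\mathbb R^{n\times n}$ satisfy $w_{ii}\ge0$ and $\sum_j|w_{ij}|=1$. A \emph{link} is a pair $(i,j)$ with $i\ne j$ and $w_{ij}\ne0$, meaning that $i$ listens to $j$. The sign of a walk along links is the product of the signs of their weights. A CSCC is a strongly connected component whose nodes listen to no outside node. It is \emph{structurally balanced} if there are signs $s_i$ with $s_is_jw_{ij}\ge0$ for all its nodes $i,j$. A CSCC with one node keeps its opinion forever, and we call the others \emph{nontrivial}.

Fix a nontrivial CSCC. Let $a<1$ be its largest self-weight $w_{ii}$, and let $w_*>0$ be the smallest modulus of its link weights. Following \cite{Hendrickx}, form the lifted graph with vertices $(i,s)$, $s=\pm1$, and an arc
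\[
(i,s)\to(j,s\,\mathrm{sgn}\,w_{ij})
\]
for each link $(i,j)$. Self-loops produce no arcs. The \emph{antipode} of $v=(i,s)$ is $\bar v=(i,-s)$.

A closed walk traversed twice lifts to a closed walk. Hence the lifted graph consists of two disjoint copies of the CSCC in the balanced case, and it is strongly connected otherwise. Let $K$ be one of its strongly connected components. Give each arc above the probability $|w_{ij}|/(1-w_{ii})$, and call the resulting stochastic matrix on $K$ $P$. Let $D=\mathrm{diag}(d_v)$, where $d_{(i,s)}=w_{ii}$.

Let $H$ be the period of $P$. Number its cyclic classes $K_c$, $c\in\mathbb Z_H$, so that arcs lead from $K_c$ to $K_{c+1}$. Let the row vector $\pi_c$ be the stationary law of $P$ conditioned on $K_c$. We use three standard facts \cite{Seneta}:
\begin{itemize}
\item $\pi_cP=\pi_{c+1}$, and $P^m(v,\cdot)-\pi_{c+m}\to0$ for $v\in K_c$.
\item There is $m_0\ge1$ such that, for all $m\ge m_0$, each $v\in K_c$ is joined to each $u\in K_{c+m}$ by a walk with exactly $m$ arcs.
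\item The normalized rows of the powers of a primitive nonnegative matrix converge to its normalized left Perron vector.
\end{itemize}

\begin{definition}
The CSCC is \emph{cancelling} if it contains two walks along links with the same starting node, the same final node, the same length and opposite signs.
\end{definition}

In the terminology of \cite{LHE}, the sign pattern of its links is not powerful. In the unbalanced case, $v\mapsto\bar v$ is an involutive automorphism of $K$, so it shifts all classes by $0$ or all by $H/2$. By the second fact above, the shift is $0$ exactly when the CSCC is cancelling. A balanced CSCC is never cancelling.

\begin{definition}\label{def:gamma}
Let $V_0,V_1,\dots$ be the Markov chain with matrix $P$. Let $Q_c$ be the law of the sequence $(d_{V_0},d_{V_1},\dots)$ when $V_0$ has law $\pi_c$. For a CSCC that is not cancelling, define
\[
p=\min\{e\ge1:Q_e=Q_0\},\qquad \gamma=\min\{p,H/2\}.
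\]
\end{definition}

Deleting the first term turns $Q_c$ into $Q_{c+1}$. It follows that $p$ divides $H$, and that $Q_{c+e}=Q_c$ if and only if $p$ divides $e$. Thus $\gamma=p$ if $p<H$, and $\gamma=p/2$ if $p=H$.

\begin{remark}\label{rem:compute}
The self-weights take finitely many values, so $Q_c$ is determined by the mixed moments
\begin{equation}\label{eq:mom}
f_g(c)=\pi_cD^{g_0}PD^{g_1}\cdots PD^{g_{l-1}}\mathbf 1,
\end{equation}
where $g=(g_0,\dots,g_{l-1})$ runs over finite lists of nonnegative integers. Hence $Q_e=Q_0$ if and only if $\pi_e-\pi_0$ annihilates the smallest subspace that contains $\mathbf 1$ and is invariant under $D$ and $P$. This is the usual finite test for the equivalence of functions of Markov chains, which goes back to \cite{BK}.

We have $\gamma\le1$ if all self-weights are equal, since then $p=1$. We also have $\gamma\le1$ if the link graph is aperiodic or has a positive cycle of length two, since then $H\le2$.
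\end{remark}

\subsection{Opinion dynamics on signed networks}

Write $W=\hat W+\tilde W$, with $\hat W$ the diagonal part. We study
\begin{equation}\label{eq:model}
X(k+1)=\hat WX(k)+\tilde WX(k-\tau(k)),\qquad k\ge k_0,
\end{equation}
where the delays $\tau(k)$ are nonnegative integers with $k-\tau(k)\to\infty$. The history $X(t)$, $t\le k_0$, is arbitrary. Only finitely many of its values are used, so every solution is bounded. For constant $\tau$, this is the augmented system of \cite{YaoLi} with an arbitrary initial state.

\begin{definition}
The delay is \emph{order-preserving} if $k-\tau(k)$ is nondecreasing, so that older information never replaces newer information. An \emph{envelope} is a sequence of positive integers $B(k)$ such that $k-B(k)\to\infty$ and $B(k+1)-B(k)\in\{0,1\}$ for all large $k$. A network \emph{tolerates} $B$ if $\lim_kX(k)$ exists for every $k_0$, every history and every order-preserving delay with $\tau(k)\le B(k)$.
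\end{definition}

A solution remains a solution when $k_0$ is increased. We may therefore assume that the condition on the increments of $B$ always holds.

\begin{lemma}\label{lem:reduce}
A solution of (\ref{eq:model}) converges if and only if it converges on each CSCC. In particular, a network tolerates $B$ if and only if all its nontrivial CSCCs do.
\end{lemma}

\begin{proof}
Each CSCC evolves on its own. Suppose that the solution converges on all of them, and let $O$ be the set of the remaining nodes. Every node of $O$ has a walk to a CSCC, so the entrywise modulus $|W_{OO}|$ has spectral radius less than one. Hence the limits on the CSCCs extend to a vector $X^*=WX^*$. The difference $X-X^*$ solves (\ref{eq:model}). The numbers $L_i=\limsup_k|x_i(k)-x_i^*|$ vanish outside $O$ and satisfy $L_O\le|W_{OO}|L_O$. Thus $L_O=0$.
\end{proof}

From now on we work in one nontrivial CSCC. Put $z_{(i,s)}=sx_i$ and $\varphi(t)=t-1-\tau(t-1)$. Then (\ref{eq:model}) becomes
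\begin{equation}\label{eq:lift}
z(t)=Dz(t-1)+(I-D)Pz(\varphi(t)),\qquad t>k_0.
\end{equation}
In the balanced case, every solution of (\ref{eq:lift}) on $K$ comes from a solution of (\ref{eq:model}). In the unbalanced case, this holds for the solutions with \emph{odd} history, that is, $z_{\bar v}=-z_v$. A limit of $z$ is fixed by $P$ and is therefore constant on $K$. So convergence means bipartite consensus, possibly at zero, in the balanced case, and convergence to zero otherwise.

We use the familiar dual description of averaging by a walker moving backward in time. From the point $(v,t)$, the walker takes a \emph{self-step} to $(v,t-1)$ with probability $d_v$, or a \emph{link step} to $(u,\varphi(t))$ with probability $(1-d_v)P(v,u)$. By (\ref{eq:lift}), $z_v(t)$ is the expected value of $z$ at the stopped walker, for any stopping rule that stops no later than the first arrival at a time $\le k_0$.

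The walker's \emph{word} records which steps are self-steps and which are link steps. Its successive vertices form the chain $V_0,V_1,\dots$, and the number $G_i$ of self-steps at $V_i$ satisfies
\begin{equation}\label{eq:geom}
\Pr(G_i\ge g\mid V_0,V_1,\dots)=d_{V_i}^{\,g}.
\end{equation}
The $G_i$ are conditionally independent given the chain, and $0^0=1$. In particular, the law of the word does not depend on the delay, and under $\pi_c$ it depends only on $Q_c$. The word and the starting time determine all the times visited.

\section{Main results}

\subsection{Convergence under growing delays}

\begin{theorem}\label{th:cancel}
On a cancelling CSCC, every solution of (\ref{eq:model}) converges to zero. The delay need not be order-preserving, and only $k-\tau(k)\to\infty$ is required.
\end{theorem}

\begin{proof}
Let $M=\limsup_t\|z(t)\|_\infty$. Start the walker at $(v,t)$ with $v\in K_c$, and stop it after $m_0$ steps. Its final time tends to infinity with $t$, uniformly over all words. Choose $u\in K_{c+m_0}$, so that also $\bar u\in K_{c+m_0}$. Each of the points $(u,\varphi^{m_0}(t))$ and $(\bar u,\varphi^{m_0}(t))$ is reached with probability at least $w_*^{m_0}$. The values of $z$ at these points are opposite. Hence $M\le(1-2w_*^{m_0})M$, and $M=0$.
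\end{proof}

Now suppose that the CSCC is not cancelling. A shift of the classes by $p$ need not come from a symmetry of the graph. The next lemma shows that it nevertheless acts as a symmetry on the long-time behavior of solutions.

\begin{lemma}\label{lem:sym}
Let $z$ be a real solution of (\ref{eq:lift}), and let $\varepsilon>0$. There are a time $t_1$ and bounded functions $z^\omega(t)\in\mathbb C^K$, $t\ge k_0$, indexed by the roots of $\omega^{H/p}=1$, with the following properties. The function $z^1$ is real, each $z^\omega$ satisfies (\ref{eq:lift}) for $t>t_1$, and
\begin{equation}\label{eq:sym}
\pi_{c+p}z^\omega(t)=\omega\,\pi_cz^\omega(t)\quad\text{for all }c,t.
\end{equation}
Moreover, $\|z(t)-\sum_\omega z^\omega(t)\|_\infty\le\varepsilon$ for $t>t_1$.
\end{lemma}

\begin{proof}
We may assume $|z|\le1$. Put $U=(I-D)P$. The block of $U^H$ on $K_c$ is primitive. Let $\nu_c$ be its left Perron probability vector. Choose a multiple $m$ of $H$ such that, for every $c$ and every nonzero row vector $\mu\ge0$ supported on $K_c$,
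\[
\Big\|\frac{\mu U^m}{\mu U^m\mathbf 1}-\nu_c\Big\|_1\le\frac\varepsilon2 .
\]
Stop the walker when it first completes $m$ consecutive link steps, all taken from times $\le t_1$, or when it reaches a time $\le k_0$.

Since $\varphi(t)\to\infty$, the least number of steps between the first arrival at a time $\le t_1$ and the first arrival at a time $\le k_0$ tends to infinity with $t_1$. Given the past, any $m$ steps are all link steps with probability at least $(1-a)^m$. So for large $t_1$, a walker starting later than $t_1$ stops without completing the run with probability at most $\varepsilon/4$.

Given a word, the law of the final vertex is proportional to the starting row vector multiplied by $D$ for each self-step and by $U$ for each link step. If the word ends with $m$ link steps, this law is within $\varepsilon/2$ of $\nu_c$, where $c$ is the final class.

For a bounded function $F(c,t)$, let $z^F_v(t)$ be the expected value of $F$ at the final class and time of the walker started at $(v,t)$. Steps from times $t>t_1$ do not count toward the run, so $z^F$ satisfies (\ref{eq:lift}) for $t>t_1$. For $F(c,t)=\nu_cz(t)$, the preceding estimates give $\|z(t)-z^F(t)\|_\infty\le\varepsilon$ when $t>t_1$. Write $F=\sum_\omega F_\omega$, where
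\[
F_\omega(c,t)=\frac pH\sum_{l=0}^{H/p-1}\omega^{-l}F(c+lp,t),
\]
and set $z^\omega=z^{F_\omega}$. We have $F_\omega(c+p,t)=\omega F_\omega(c,t)$. The final time and the number of link steps are determined by $t$ and the word, and the word has the same law under $\pi_c$ and $\pi_{c+p}$. This proves (\ref{eq:sym}).
\end{proof}

\begin{lemma}\label{lem:sum}
Let $B$ be an envelope, let $0<a<1$ and $\alpha,c_0>0$, and let $C$ be a positive integer. Suppose that $\Delta(k)\ge0$ is nonincreasing and that
\[
\Delta(k+C\beta)\le(1-c_0a^{\alpha\beta})\Delta(k)
\]
whenever $k$ is large and $B$ equals $\beta-1$ throughout $[k,k+C\beta]$. If $\sum_ka^{\alpha B(k)}/B(k)=\infty$, then $\Delta(k)\to0$.
\end{lemma}

\begin{proof}
The claim is clear for bounded $B$. Otherwise, let $N_b$ be the number of $k$ with $B(k)=b$. These $k$ form an interval, which contains at least $N_b/(2Cb)-2$ blocks $[k,k+C(b+1)]$ with disjoint interiors. Since $\sum_bN_ba^{\alpha b}/b=\infty$ and $\sum_ba^{\alpha b}<\infty$, the product of the contraction factors over all blocks is zero.
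\end{proof}

\begin{theorem}\label{th:suff}
A nontrivial CSCC that is not cancelling tolerates the envelope $B$ if
\begin{equation}\label{eq:series}
\sum_k\frac{a^{\gamma B(k)}}{B(k)}=\infty .
\end{equation}
\end{theorem}

\begin{proof}
Condition (\ref{eq:series}) forces $a>0$. Fix $r\in K$ with $d_r=a$. By Lemma \ref{lem:sym}, it suffices to show that each $z^\omega$ converges. Indeed, $z$ is then eventually within $2\varepsilon$ of a fixed vector for every $\varepsilon>0$, so it converges as well.

Call $[k-B(k),k]$ the window at $k$. Its left end is nondecreasing. So, for large $k$, all later values of $z^\omega$ lie in the convex hull of its values in that window. In both steps below, $k$ is large and $B=\beta-1$ on $[k,k+C\beta]$. Thus $t-\beta\le\varphi(t)\le t-1$ for $k<t\le k+C\beta$. Times in the window at $k+C\beta$ are called \emph{late}. They exceed $k+(C-1)\beta$.

\medskip\noindent
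\textbf{Step 1: the case $\omega\ne1$.} Here $p<H$ and $\gamma=p$. Let $\Delta(k)$ be the largest modulus of $z^\omega$ in the window at $k$. Put $l_*=|K|+p+m_0$ and $C=l_*+1$. Start the walker at $(v,t)$, with $v\in K_c$ and $t$ late. Write $t^{(l)}=\varphi^l(t)$, and stop at the first time $\le t^{(l_*)}$.

With $l_*$ link steps, the walker can reach any vertex of $K_{c+l_*}$ at time $t^{(l_*)}$. Alternatively, it can reach $r$ with $l\le|K|$ link steps, wait there from $t^{(l)}$ to $t^{(l+p)}$, and then take $l_*-l-p\ge m_0$ link steps. This leads to any vertex of $K_{c+l_*-p}$ at the same time $t^{(l_*)}$. The wait has at most $p\beta$ steps, so each of these paths has probability at least $\delta=w_*^{l_*}a^{p\beta}$.

The two classes are distinct. Hence the law of the stopped walker dominates $\delta(\pi_{c+l_*-p}+\pi_{c+l_*})$ placed at time $t^{(l_*)}$. By (\ref{eq:sym}),
\[
|z^\omega_v(t)|\le\big(1-2\delta+\delta|1+\omega|\big)\Delta(k).
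\]
Since $|1+\omega|<2$, Lemma \ref{lem:sum} with $\alpha=p$ gives $z^\omega\to0$.

\medskip\noindent
\textbf{Step 2: the case $\omega=1$.} Let $\Delta(k)$ be the difference between the largest and smallest values of $z^1$ in the window at $k$, and put $C=3p+m_0+1$. If $\Delta(k)=0$ there is nothing to prove. Otherwise, normalize these two values to $1$ and $0$, and put $\epsilon=1-\Delta(k+C\beta)$. Both $y=z^1$ and $y=1-z^1$ are nonnegative from the window at $k$ onward. Both satisfy (\ref{eq:lift}) and $\pi_{c+p}y=\pi_cy$, and both have a value at most $\epsilon$ at a late time.

We claim that, for either choice of $y$, every set of $p\beta$ consecutive integers in $(k,k+3p\beta]$ contains a time $t'$ with
\begin{equation}\label{eq:peak}
y_r(t')\le C'\epsilon ,
\end{equation}
where $C'$ depends only on $W$. Let $t_+$ be the largest integer of the set, and put
\[
N(t)=\min\{l\ge0:\varphi^l(t)\le t_+\}.
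\]
The delay is order-preserving, so $N$ is nondecreasing. For $t>t_+$, this gives $N(t-1)\ge N(\varphi(t))=N(t)-1$. Thus a step of the walker lowers $N$ by at most one.

Start at a late point with $y\le\epsilon$, and repeatedly take a step of positive probability that does not increase $y$. Such a step exists by (\ref{eq:lift}). Initially $N>m_0$, so the path passes through a point $(v,t)$ with $N(t)=m_0$ and $y_v(t)\le\epsilon$. Note that $t_+-\beta<\varphi^{m_0}(t)\le t_+$.

Let $c$ and $c_r$ be the classes of $v$ and $r$. Choose $l\in[m_0,m_0+p-1]$ with $c+l\equiv c_r\pmod p$. Then $t'=\varphi^l(t)$ belongs to the given set. Every vertex of $K_{c+l}$ can be reached at time $t'$ by $l$ link steps. Since $y\ge0$,
\[
\pi_{c_r}(r)\,y_r(t')\le\pi_{c_r}y(t')=\pi_{c+l}y(t')\le w_*^{-l}\epsilon .
\]
This proves (\ref{eq:peak}).

Apply the claim to $z^1$ on $(k+p\beta,k+2p\beta]$, obtaining a time $t'$. Then apply it to $1-z^1$ on a set centered as nearly as possible at $t'$, obtaining $t''$ with $|t'-t''|\le p\beta/2$. By (\ref{eq:lift}), $y_r(t-1)\le y_r(t)/a$. At the earlier of the two times we therefore have
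\[
1=z_r^1+(1-z_r^1)\le2C'a^{-p\beta/2}\epsilon .
\]
So Lemma \ref{lem:sum} applies with $\alpha=p/2\le\gamma$. Hence $\Delta(k)\to0$, and $z^1$ converges.
\end{proof}

\subsection{Loss of convergence under growing delays}

In this subsection the CSCC is nontrivial and not cancelling.

\begin{theorem}\label{th:small}
If $\gamma\le1$, the CSCC tolerates the envelope $B$ if and only if (\ref{eq:series}) holds. If $a=0$, every constant delay $\tau\ge1$ admits a solution that does not converge.
\end{theorem}

\begin{proof}
Let $\omega=e^{2\pi i/H}$, and put $\xi_v=\omega^c$ for $v\in K_c$. Then $P\xi=\omega\xi$. In the unbalanced case $\xi$ is odd, because antipodes lie $H/2$ classes apart. It suffices to find a complex solution that does not converge, since we can then take its real or imaginary part.

If $a=0$, take $z(k_0)=\xi$ and $z(t)=0$ for $t<k_0$. Under a constant delay $\tau\ge1$, the solution equals $\omega^l\xi$ at time $k_0+l(\tau+1)$ and vanishes at all other times. The choice $\tau=1$ shows that no envelope is tolerated.

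Now let $a>0$ and suppose that the series in (\ref{eq:series}) converges, so that $B(k)\to\infty$. Put $b=1/\gamma\in\{1,2\}$. If $b=1$, then $H\ge2$, and we set $\zeta=\omega$. If $b=2$, then $H=1$, and we set $\zeta=-1$. In both cases $\zeta\ne1$ and $\zeta^b=\omega$.

Starting from a large $t_0$, define
\[
T_m=\lfloor\gamma B(t_m)\rfloor,\qquad t_{m+1}=t_m+T_m .
\]
For $m\ge1$ and $t_m\le k<t_{m+1}$, choose $k-\tau(k)=t_{m+1-b}$. This delay is order-preserving and at most $B(k)$. We have $B(t_m)\le2B(t_{m-1})\le6T_{m-1}$. So the terms of (\ref{eq:series}) with $t_{m-1}\le k<t_m$ add up to at least $a^{T_m+1}/6$. Hence $\sum_{m\ge1}a^{T_m}$ is as small as we wish when $t_0$ is large.

Take $k_0=t_1$, with history $z(t_0)=\xi$, $z(t_1)=\zeta\xi$ and zero elsewhere. Then $|z|\le1$, and
\[
z(t_{m+1})=D^{T_m}z(t_m)+(I-D^{T_m})Pz(t_{m+1-b}).
\]
The errors $e_m=\|z(t_m)-\zeta^m\xi\|_\infty$ satisfy $e_{m+1}\le e_{m+1-b}+2a^{T_m}$. For large $t_0$ they all stay below $|1-\zeta|/4$, so $z$ does not converge. The converse is Theorem \ref{th:suff}.
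\end{proof}

When $\gamma>1$, the delay has to do more. Consider a walker that is supposed to follow a schedule, and that occasionally runs ahead of it through a long sequence of self-steps. We construct a delay that detects this from the walker's word and moves the walker back. An error then becomes permanent only when $2\gamma$ rare events accumulate.

The detector has three states and waits for rare runs. The idea of testing hypotheses in this way with a fixed number of states is due to Cover \cite{Cover}. Here the test must be carried out by a single nondecreasing map $\varphi$.

In what follows, constants depend only on $W$. A list $g=(g_0,\dots,g_{l-1})$ is \emph{satisfied} if $G_i\ge g_i$ for all $i<l$.

\begin{lemma}\label{lem:test}
Let $c,e\in\mathbb Z_H$ with $e\not\equiv0\pmod p$. For every large integer $B$, there are a list $g$ and a number $f\in[B^{-O(1)},1]$ with the following properties. The entries of $g$ are $O(1)$, its last entry is $0$, and its length is a multiple of $H$ of size $O(\log B)$. The list is satisfied with probability at least $f$ from every vertex of $K_c$, and with probability at most $fB^{-4}$ from every vertex of $K_{c+e}$.
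\end{lemma}

\begin{proof}
By (\ref{eq:geom}), the moment $f_g(c)$ in (\ref{eq:mom}) is the probability that $g$ is satisfied under $\pi_c$. Since $Q_e\ne Q_0$, some list has $f_g(0)\ne f_g(e)$. The differences $f_g(c')-f_g(c'+e)$ sum to zero over $c'\in\mathbb Z_H$. Hence one of them, say at $c'=c_*$, is positive.

Put $m$ zeros in front of this list, where $m$ is large and $c+m\equiv c_*\pmod H$. Since $P^m(v,\cdot)$ approaches the stationary law of the appropriate class, there are constants $f_+>f_->0$ such that the new list is satisfied with probability at least $f_+$ from every vertex of $K_c$, and at most $f_-$ from every vertex of $K_{c+e}$. Append at least one zero to make its length a multiple of $H$. Finally, concatenate
\[
h=\Big\lceil\frac{4\log B}{\log(f_+/f_-)}\Big\rceil
\]
copies. All copies begin in the same class, so the Markov property gives the assertion with $f=f_+^h$.
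\end{proof}

\begin{theorem}\label{th:large}
Suppose that $\gamma>1$. There is a constant $A$, depending only on $W$, such that the CSCC does not tolerate an envelope $B$ with
\begin{equation}\label{eq:series2}
\sum_ka^{\gamma B(k)}B(k)^A<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Since $p\ge2$, we have $a>0$, so (\ref{eq:series2}) implies $B(k)\to\infty$. Put $q=2\gamma$. This integer divides $2p$ and is at most $H$. The proof has five steps.

\medskip\noindent
\textbf{Step 1: cells and indices.} Take $k_0$ large. We divide the times after $k_0$ into consecutive \emph{epochs} $(k_m,k_{m+1}]$, $m\ge0$. Within epoch $m$ we write $B=B(k_m)$. The epoch consists of $R$ \emph{cells}, each an interval of $L$ consecutive times. The integer $R=B^{O(1)}$ is specified in Step 2. Given $R$, choose an integer $\ell=O(\log B)$ that exceeds all entries of the lists in Lemma \ref{lem:test} and satisfies $Ra^\ell\le1/B$. Put
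\[
L=\lfloor B/2\rfloor-\ell .
\]
For large $k_0$ we have $L>3\ell$.

Number all cells $\sigma=0,1,2,\dots$ in increasing order of time. The single times $k_0-1$ and $k_0$ form two further cells, numbered $-2$ and $-1$. The \emph{offset} of a time is its distance from the last time of its cell, so a self-step inside a cell raises the offset by one.

We define $\varphi$ by assigning an instruction to each cell $\sigma\ge0$. For a time in that cell with offset $x$, the image is given by the following table.

\begin{center}
\begin{tabular}{ll}
\hline
Instruction & Image under $\varphi$\\
\hline
IDLE & cell $\sigma-2$, offset $0$\\
START & cell $\sigma-2$, offset $\ell$\\
CHECK$(g)$ & cell $\sigma-2$, offset $0$ if $x<\ell+g$, \ $\ell$ if $\ell+g\le x<2\ell$, \ $2\ell$ if $x\ge2\ell$\\
CLOSE & cell $\sigma-2$, offset $\ell$ if $x<\ell$, \ $2\ell$ if $x\ge\ell$\\
DECIDE & offset $0$ of cell $\sigma-1$ if $x<2\ell$, \ offset $0$ of cell $\sigma-2$ if $x\ge2\ell$\\
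\hline
\end{tabular}
\end{center}

In CHECK$(g)$, $g$ is an integer with $0\le g<\ell$. A link step from a DECIDE cell $\sigma$ to cell $\sigma-1$ is called a \emph{correction}. A self-step from one cell into the next earlier cell is called a \emph{slip}. Cells other than IDLE cells are \emph{active}. Active cells will never be adjacent, and the first two and last two cells of each epoch will be IDLE.

The map $\varphi$ is nondecreasing within each cell. It is also nondecreasing across cells. The only case to check is a DECIDE cell $\sigma$, and there the IDLE cell $\sigma+1$ is mapped to the same time as a correction from $\sigma$. Moreover, $1\le t-\varphi(t)\le B$ throughout the epoch. For an active cell the upper bound is $2L+2\ell\le B$. For an IDLE cell it is the sum of two cell lengths, each at most $B/2$. Thus the delay is order-preserving and bounded by the envelope.

Give a point $(v,t)$, with $v\in K_c$ and $t$ in cell $\sigma$, the \emph{index}
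\[
j=-\sigma-2c\pmod{2H}.
\]
Along a walk we follow the index as an integer. A slip raises it by one, a correction lowers it by one, and every other step preserves it. An index is \emph{stable} if it is a multiple of $q$.

\medskip\noindent
\textbf{Step 2: programs.} For each unstable residue $j'$ modulo $2H$, every epoch contains one \emph{program with target $j'$}. The program occupies cells $\sigma_0,\sigma_0-2,\sigma_0-4,\dots$, where $\sigma_0\equiv j'\pmod2$, and the cells in between are IDLE. We list its instructions in the order in which the walker meets them. The first is START and the last is DECIDE.

Between these, the program has one group of instructions for each stable residue $j$ modulo $2H$ with $j\equiv j'\pmod2$. There may be no such residue. Let $c$ and $c+e$ be the classes that have indices $j$ and $j'$ in cell $\sigma_0-2$. Then $2e\equiv j-j'\pmod{2H}$. Since $q$ divides $2p$ but not $j-j'$, we have $e\not\equiv0\pmod p$. Take $g$ and $f$ from Lemma \ref{lem:test}. The group for $j$ consists of $\lceil B^2/f\rceil$ repetitions of the \emph{clause}
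\[
\mathrm{CHECK}(g_0),\ \dots,\ \mathrm{CHECK}(g_{l-2}),\ \mathrm{CLOSE}.
\]
Every clause has a length divisible by $H$. So a walker whose index stays constant begins all clauses in the same class.

There are at most $2H$ programs, and their lengths are $B^{O(1)}$ uniformly in their positions. Fix $R=B^{O(1)}$ large enough to contain them. Place them one after another, starting from the late end of the epoch and separating them by IDLE cells. Make all remaining cells IDLE.

\medskip\noindent
\textbf{Step 3: the effect of one program.} Condition on the past at the moment when the walker first enters a cell numbered at most $\sigma_0$. This cell is $\sigma_0$ or $\sigma_0-1$. It is $\sigma_0$ if the index has the parity of $j'$. From this moment on, the numbers of self-steps between successive link steps have the law (\ref{eq:geom}). We assign these numbers in order to the instructions of the program, and say that a clause is satisfied if its list is satisfied.

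Suppose that the walker enters with a stable index $j\equiv j'\pmod2$ and makes no slip during the program. It then visits all the active cells in order, and it begins every clause at offset at least $\ell$. If a clause is satisfied, each of its CHECK instructions keeps the offset at least $\ell$, and CLOSE sends it to $2\ell$. All later CHECK and CLOSE instructions preserve this offset, so there is no correction. By Lemma \ref{lem:test}, applied to the group for $j$,
\begin{equation}\label{eq:false}
\Pr(\text{no slip, and a correction})\le(1-f)^{B^2/f}\le e^{-B^2}.
\end{equation}

Suppose instead that the walker enters with the target index $j'$. With probability at least $1-Ra^\ell\ge1-1/B$, all the numbers of self-steps assigned to the program are less than $\ell$. In that event there is no slip, and the offset $2\ell$ is attained only if some clause is satisfied. There are at most $H$ groups, and each contains a satisfied clause with probability at most
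\[
\lceil B^2/f\rceil fB^{-4}\le2B^{-2}.
\]
Hence
\begin{equation}\label{eq:true}
\Pr(\text{a correction})\ge1-O(1/B).
\end{equation}

\medskip\noindent
\textbf{Step 4: the effect of one epoch.} Condition on the past when the walker enters the epoch, and let $Y$ be the number of slips from its cells. Every visited cell is entered at offset at most $2\ell$. A slip from it therefore has conditional probability at most $a^{L-2\ell}$. A union bound over sets of $i$ cells gives
\[
\Pr(Y\ge i)\le\eta^i,\qquad\eta=Ra^{L-2\ell}.
\]
Since $R=B^{O(1)}$ and $\ell=O(\log B)$, there is a constant $A_0>0$ such that
\[
\theta=a^{-B/2}B^{-A_0}\quad\text{satisfies}\quad\theta\eta\le1/B .
\]
For large $B$, $\theta$ increases with $B$ and tends to infinity.

Fix a stable integer $j_0$, and say that the walker \emph{escapes} when its index first leaves $[j_0,j_0+q-1]$. Suppose that it enters the epoch with index $j_0+J$, without having escaped.

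An upward escape requires $Y\ge q-J$. A downward escape requires a correction at index $j_0$. Within a program, the index cannot decrease before the link step from DECIDE. So, in the program responsible for a downward escape, the walker has index $j_0$ throughout, and (\ref{eq:false}) applies. For large $B$ we obtain
\begin{equation}\label{eq:escape}
\Pr(\text{escape in this epoch})\le\theta^{J-q}+2He^{-B^2}\le\theta^{J-q}+\theta^{-q}.
\end{equation}

Let $j_0+J'$ be the index on leaving the epoch, so that $J'\le J+Y$. The event $Y\ge1$ contributes at most
\[
\theta^J\sum_{i\ge1}(\theta\eta)^i=O(\theta^J/B)
\]
to the expectation of $\theta^{J'}$. Now consider $Y=0$. If $J=0$, this event contributes at most $1$. If $J\ge1$, the index $j_0+J$ is unstable. The walker is either corrected before it reaches the program with this target, or enters that program with the target index. By (\ref{eq:true}), the contribution is at most $\theta^{J-1}+O(\theta^J/B)$. Therefore, for large $B$,
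\begin{equation}\label{eq:drift}
\mathbb E\big[\theta^{J'};\ \text{no escape}\big]\le\tfrac12\theta^J+1 .
\end{equation}

\medskip\noindent
\textbf{Step 5: a solution that does not converge.} Write $\theta_m$ for the value of $\theta$ in epoch $m$. Start the walker with index $j_0$, at offset $0$ of one of the two latest cells of any epoch. It passes through the epochs in decreasing order, and $\theta_{m-1}\le\theta_m$. By (\ref{eq:drift}) and induction,
\[
\mathbb E\big[\theta_m^{J};\ \text{no escape so far}\big]\le2
\]
on entering epoch $m$. The same bound holds with $\theta_0$ on arrival in cell $-1$ or $-2$. By (\ref{eq:escape}) and Markov's inequality, the walker arrives there with an index other than $j_0$ with probability at most
\[
\epsilon_0=\frac2{\theta_0}+3\sum_{m\ge0}\theta_m^{-q}
\le\frac2{\theta_0}+3\sum_{k\ge k_0}a^{\gamma B(k)}B(k)^{A_0q}.
\]
Set $A=A_0q$. By (\ref{eq:series2}), $\epsilon_0\to0$ as $k_0\to\infty$.

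At times $k_0-1$ and $k_0$, give the point with index $j$ the value $\cos(\pi j/H)$. In the unbalanced case, taking the antipode changes $j$ by $H$, so this history is odd. The resulting solution is within $2\epsilon_0$ of $\cos(\pi j_0/H)$ at each of the starting points just described.

The two latest cells of an epoch contain points of every index modulo $2H$. Taking $j_0=0$ and $j_0=q$, we find values within $2\epsilon_0$ of $1$, and values within $2\epsilon_0$ of $\cos(\pi q/H)<1$, at arbitrarily late times. For large $k_0$, the solution cannot tend to a constant vector. Hence it does not converge.
\end{proof}

\subsection{The critical growth of the delay}

Define
\begin{equation}\label{eq:kappa}
\kappa^*(W)=\min_{\mathcal C}\frac1{\gamma_{\mathcal C}\log(1/a_{\mathcal C})},
\end{equation}
where $\mathcal C$ runs over the nontrivial CSCCs that are not cancelling. A term with $a_{\mathcal C}=0$ is $0$, and an empty minimum is $\infty$.

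\begin{theorem}\label{th:main}
For every signed network $W$ and every $\kappa>0$, system (\ref{eq:model}) converges for all starting times, all histories and all order-preserving delays with
\[
\tau(k)\le\lceil\kappa\log(k+2)\rceil
\]
if and only if $\kappa\le\kappa^*(W)$. If $\kappa^*=\infty$, every envelope is tolerated. If $0<\kappa^*<\infty$, there is a constant $A'$ such that the envelope
\[
\lceil\kappa^*\log(k+2)+A'\log\log(k+3)\rceil
\]
is not tolerated.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:reduce} and Theorem \ref{th:cancel}, only the CSCCs in (\ref{eq:kappa}) matter. One with $a=0$ tolerates no envelope, by Theorem \ref{th:small}. For one with $a>0$, put $\lambda=\gamma\log(1/a)$. With $B(k)=\lceil\kappa\log(k+2)\rceil$, the quantity $a^{\gamma B(k)}$ is within constant factors of $k^{-\kappa\lambda}$.

If $\kappa\lambda\le1$, the series (\ref{eq:series}) dominates a multiple of $\sum1/(k\log k)$, so Theorem \ref{th:suff} applies. If $\kappa\lambda>1$, the series (\ref{eq:series2}) converges for every $A$, so Theorem \ref{th:small} or Theorem \ref{th:large} applies.

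For the last assertion, take a CSCC attaining the minimum in (\ref{eq:kappa}). The summand of (\ref{eq:series2}) is then $O(k^{-1}(\log k)^{A-A'/\kappa^*})$, which is summable for large $A'$. When $\gamma\le1$, take $A=-1$ and use Theorem \ref{th:small}.
\end{proof}

\begin{corollary}\label{cor:const}
Fix a constant delay $\tau\ge1$. System (\ref{eq:model}) converges for every history if and only if each CSCC has a self-loop or is cancelling.
\end{corollary}

\begin{proof}
A constant envelope satisfies (\ref{eq:series}) whenever $a>0$. Apply Lemma \ref{lem:reduce} and Theorems \ref{th:cancel}--\ref{th:small}.
\end{proof}

\begin{corollary}\label{cor:random}
Let the pairs $(s_{ij},s_{ji})$, $i<j$, be independent, with $\Pr(s_{ij}>0)\ge\delta$ and $\Pr(s_{ij}<0)\ge\delta$ for all $i\ne j$. Let $W$ have the off-diagonal signs of $[s_{ij}]$. With probability at least $1-2n^2(1-\delta^2)^{n-2}$, all solutions of (\ref{eq:model}) tend to zero, simultaneously for all delays with $k-\tau(k)\to\infty$.
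\end{corollary}

\begin{proof}
For fixed $i\ne j$, the $n-2$ products $s_{il}s_{lj}$ are independent. Each takes either sign with probability at least $\delta^2$. By a union bound, with the stated probability every pair of distinct nodes is joined by two-link walks of both signs. The network is then strongly connected and cancelling, and Theorem \ref{th:cancel} applies.
\end{proof}

\begin{remark}
Theorem \ref{th:main} and Corollary \ref{cor:const} strengthen Theorem 1 of \cite{YaoLi}. Corollary \ref{cor:random} extends Theorem 2 of \cite{YaoLi} to unbounded delays and needs no moment assumptions on the interaction strengths. Our counterexamples use nonconstant histories and, for growing delays, a late starting time. We do not claim necessity when only constant histories at time zero are allowed.
\end{remark}

\section{Examples}

\begin{example}[Convergence without self-loops]
The matrix $W_{tm}$ in Example 2 of \cite{YaoLi} has the single CSCC $\{1,2,4,5\}$. Its walks $1\to2\to1$ and $1\to5\to1$ have opposite signs, so it is cancelling. The convergence observed there by simulation therefore holds for every delay with $k-\tau(k)\to\infty$.
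\end{example}

\begin{example}[Aperiodic trust networks]
Let $W$ be nonnegative, with a strongly connected aperiodic link graph on at least two nodes and $a>0$. Then $H=p=1$ and $\gamma=1/2$. By Theorem \ref{th:small}, the envelope
\[
\Big\lceil\frac{2\log(k+2)}{\log(1/a)}+A'\log\log(k+3)\Big\rceil,\qquad A'\ge0,
\]
is tolerated if and only if $A'=0$. Only the largest self-weight matters.
\end{example}

\begin{example}[Discontinuity on a ring]
Consider a directed trust ring of $n\ge3$ individuals, with largest self-weight $a\in(0,1)$. Here $H=n$, and $p$ is the least period of the cyclic sequence of self-weights. If all self-weights equal $a$, then $\kappa^*=1/\log(1/a)$.

Now lower one self-weight by any positive amount, and raise the link weight in the same row accordingly. Then $p=n$, and
\[
\kappa^*=\frac2{n\log(1/a)} .
\]
If in addition one link is made negative, then $H=2n$ and $p=n$, so $\kappa^*=1/(n\log(1/a))$. The size of the perturbation does not enter $\kappa^*$. It enters the construction only through the cost of the test in Lemma \ref{lem:test}, and hence through the constant $A$.
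\end{example}

\section{Conclusions}

We have determined the critical logarithmic growth of a common, order-preserving delay for every fixed signed network. Cancelling components impose no restriction. Each other nontrivial closed component imposes the threshold $1/(\gamma\log(1/a))$. Thus convergence under a constant delay depends only on the signed graph, whereas convergence under a growing delay also depends on the largest self-weight and on the periodicity of the self-weights.

For $\gamma\le1$, the series test is exact. For $\gamma>1$, our sufficient and necessary series differ by a power of $B(k)$, which leaves a window of order $\log\log k$ above the critical envelope. Closing this window remains open, as does finding the threshold for common delays that do not preserve the order of messages.

\end{document}
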